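# The Optimal Error Exponent of Universal Outlier Hypothesis Testing with a Positive Fraction of Outliers and Arbitrarily Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In universal outlier hypothesis testing, $T$ out of $M$ independent length-$n$ sequences are i.i.d. with an unknown distribution $\mu$, the others are i.i.d. with an unknown distribution $\pi$, and the $T$ outliers must be identified. On a fixed alphabet, the benchmark error exponent is $2B(\pi,\mu)$, twice the Bhattacharyya distance. This paper determines the optimal exponent when the finite alphabet and the two distributions are arbitrary and may change with $n$. It is assumed that $T$ is known, that $T/M$ is bounded away from $0$ and $1/2$, and that $M$ tends to infinity at most exponentially in $n$. The answer involves a Poisson channel that replaces a symbol by the numbers of its occurrences in the outlier and in the typical sequences. Let $\bar\pi$ and $\bar\mu$ be the output distributions of this channel. For subexponential $M$, the optimal exponent is $2B(\bar\pi,\bar\mu)$ whenever this quantity stays bounded. For exponential $M$, an explicit formula is given, and reliable identification has a sharp threshold at the Chernoff information between $\bar\pi$ and $\bar\mu$. One polynomial-time test, based on Good–Turing estimates, attains these limits for every pair $(\pi,\mu)$. No test does better on all relabelings of the alphabet, even if it is designed for the given pair. In particular, for subexponential $M$, the exponent $2B(\pi,\mu)$ is universally attainable for all pairs with bounded $B(\pi,\mu)$ if and only if the alphabet size is $o(Mn)$.

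## I. Introduction

Li, Nitinawarat, and Veeravalli [1] formulated the problem of finding the $T$ sequences with distribution $\mu$ among $M$ sequences, the rest of which have distribution $\pi$. If both distributions are known, the smallest error probability decays in the sequence length $n$ with exponent $2B(\pi,\mu)$. If neither is known, their generalized likelihood ratio test approaches this exponent when first $n$ and then $M$ tends to infinity. Later work treats rejection options [2], tests of low complexity [3], and continuous observations [4]. Wang [5] studies a different question with exponentially many sequences, namely which of two distributions a single hidden outlier has.

Geiger, Koch, Mihaljević, and Toller [6] let $M$ and $T$ grow with $n$, in order to model many short recordings. They estimate $\pi$ from the pooled data. For $T=o(M)$, with $M$ superlinear and subexponential in $n$, their mean-based test attains $2B(\pi,\mu)$. For $T$ proportional to $M$, their median-based test attains it as a *typical* exponent, in which the logarithm of a conditional error probability is averaged. Both results require a fixed alphabet and a typical distribution of full support.

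When sequences are short, however, the alphabet is often larger than $n$, and it may be comparable to the total number $Mn$ of samples. Types of single sequences then no longer approximate $\pi$ or $\mu$. The median-based estimate is undefined once every symbol occurs in fewer than half of the sequences. Even the pooled data may be insufficient to estimate $\pi$. Acharya *et al.* [7] studied the sample complexity of outlier detection on large alphabets. For the related problem of classification with labeled training data, consistency and the order of the logarithm of the error probability were studied in [8], [9]. To our knowledge, the optimal exponent of outlier testing on large alphabets was not known.

We determine it when $T$ is known, $T/M$ is bounded away from $0$ and $1/2$, and $M\to\infty$ with $R=\frac1n\log M$ bounded. Draw a symbol $y$ from $\pi$ or from $\mu$, and record only two independent Poisson variables with means $Tn\mu(y)$ and $(M-T)n\pi(y)$. Let $\bar\pi$ and $\bar\mu$ be the two resulting distributions. We show that the optimal error probability satisfies $P_{\rm e}^{1/n}=e^{-E}+o(1)$, where

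$$
E=\sup_{0<s<1}\frac{\big[-\log\sum\bar\pi^{1-s}\bar\mu^{s}-R\big]^+}{\max\{s,1-s\}},
$$

and where the $o(1)$ term is uniform over all finite alphabets and all pairs $(\pi,\mu)$. For $R\to0$, the exponent $E$ reduces to $2B(\bar\pi,\bar\mu)$.

Optimality holds pair by pair. A single polynomial-time test attains $E$ without knowing the distributions. A test that knows them up to a relabeling of the symbols cannot do better. For a fixed pair and subexponential $M$, the result gives $2B(\pi,\mu)$ as an ordinary, rather than typical, exponent with a positive fraction of outliers.

The test builds on several earlier ideas. Its estimates are those of Good [10] and Robbins [11]. Two-sample versions were used for testing in [12], and for classifying a single symbol by its two training counts in [13]. Competing with a procedure that knows the distribution up to relabeling follows [14]–[16]. Coarse clustering followed by refinement on held-out data is a standard scheme in community detection [17], as is the use of Grothendieck's inequality [18]. Finally, as in the analysis of the mean in [6], the many sequences make estimation failures superexponentially rare in $n$. What is new here is the exponent $E$, its attainment without labels and without assumptions on the distributions, and the matching converse.

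Section II fixes the model. Section III presents the test, and Section IV the converse. Section V gives two closed-form examples, and Section VI discusses complexity and limitations. The main proofs are in the appendices.

## II. Setup

We observe independent sequences $\mathbf Y_1,\dots,\mathbf Y_M$ of length $n$ over a finite alphabet $\mathcal Y$. For an unknown set $\mathcal S\subset[M]$ of known size $T$, the sequence $\mathbf Y_i$ is i.i.d. with distribution $\mu$ if $i\in\mathcal S$, and with distribution $\pi$ otherwise. We call the $N=Mn$ entries *samples*. The error probability of a test $\delta$ is

$$
P_{\rm e}(\delta;\pi,\mu)=\max_{|\mathcal S|=T}P_{\mathcal S}\big(\delta(\mathbf Y_1,\dots,\mathbf Y_M)\ne\mathcal S\big).
$$

Logarithms are natural. We fix $\kappa\in(0,1/4)$ and $\bar R>0$, and assume throughout that

$$
\kappa\le c\triangleq\frac TM\le\frac12-\kappa,\qquad R\triangleq\frac{\log M}{n}\le\bar R. \tag{1}
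$$

Nothing is assumed about $|\mathcal Y|$, $\pi$, or $\mu$.

For nonnegative vectors $p,q$ and $0<s<1$, let

$$
A_s(p,q)\triangleq\sum_x p(x)^{1-s}q(x)^s,\qquad B_s(p,q)\triangleq-\log A_s(p,q).
$$

The Bhattacharyya distance is $B=B_{1/2}$, and the Chernoff information is $C=\sup_sB_s$. With $\bar s\triangleq\max\{s,1-s\}$, define

$$
E(p,q)\triangleq\sup_{0<s<1}\frac{[B_s(p,q)-R]^+}{\bar s}. \tag{2}
$$

Let $U_y$ and $V_y$ be the numbers of occurrences of $y$ in the outlier and in the typical sequences. Their means are

$$
a_y\triangleq Tn\,\mu(y),\qquad b_y\triangleq(M-T)n\,\pi(y),
$$

and we put $\lambda_y\triangleq a_y+b_y$. The *count channel* is

$$
W(k,l\,|\,y)\triangleq e^{-\lambda_y}\frac{a_y^k\,b_y^l}{k!\,l!},\qquad k,l\ge0,
$$

and its output distributions are

$$
\bar\pi(k,l)\triangleq\sum_y\pi(y)W(k,l|y),\qquad \bar\mu(k,l)\triangleq\sum_y\mu(y)W(k,l|y). \tag{3}
$$

For a permutation $\sigma$ of $\mathcal Y$, let $\pi^\sigma$ and $\mu^\sigma$ be the distributions of $\sigma(Y)$ under $\pi$ and $\mu$. Such a *relabeling* does not change $\bar\pi$ or $\bar\mu$.

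## III. Good–Turing Test

The test $\delta_{\rm GT}$ has three parameters: a number of blocks $F$, a count threshold $L$, and a clipping level $K$. Split $[M]$ into $F$ blocks of size at most $\lceil M/F\rceil$. For each unordered pair of blocks, possibly equal, *hold out* the sequences in these blocks and carry out the following three steps.

*Step 1 (coarse clustering).* Let $n_i(y)$ be the number of occurrences of $y$ in $\mathbf Y_i$, set to zero if $i$ is held out, and let $m_y=\sum_in_i(y)$. Form the $M\times M$ matrices

$$
G_{ij}=\sum_{y:\,m_y>0}\frac{n_i(y)n_j(y)-\mathbf 1\{i=j\}n_i(y)}{m_y},\qquad H=\Pi G\Pi, \tag{4}
$$

where $\Pi=\mathrm{Id}-\frac1M\mathbf 1\mathbf 1^{\mathsf T}$. Write $\|H\|_\square\triangleq\max_{x,x'\in[-1,1]^M}x'^{\mathsf T}Hx$. Alon and Naor [19] give a deterministic polynomial-time algorithm that finds $x,x'\in\{\pm1\}^M$ with $x'^{\mathsf T}Hx\ge\rho_0\|H\|_\square$, where $\rho_0\in(0,1)$ is an absolute constant. Run it, and let $\hat{\mathcal S}$ be the smaller of the set $\{i:(Hx)_i>0\}$ and its complement.

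*Step 2 (estimation).* Let $u_y=\sum_{i\in\hat{\mathcal S}}n_i(y)$ and $v_y=\sum_{i\notin\hat{\mathcal S}}n_i(y)$. Call $y$ *heavy* if $u_y+v_y\ge L$ and *light* otherwise. Partition $\mathcal Y$ into the heavy singletons and the light cells

$$
\mathcal C_{k,l}=\{y:(u_y,v_y)=(k,l)\},\qquad k+l<L,
$$

which may be empty. Let $\Phi_{k,l}$ be the number of symbols with counts $(k,l)$. Estimate the masses of the light cells by

$$
\hat\mu(\mathcal C_{k,l})=\frac{(k+1)\Phi_{k+1,l}}{Tn},\qquad \hat\pi(\mathcal C_{k,l})=\frac{(l+1)\Phi_{k,l+1}}{(M-T)n}, \tag{5}
$$

and those of the heavy singletons by $\hat\mu(y)=u_y/(Tn)$ and $\hat\pi(y)=v_y/((M-T)n)$.

*Step 3 (scores).* Let $\ell(y)$ be the value of $\log(\hat\mu/\hat\pi)$ on the cell of $y$, clipped to $[-K,K]$, with $\log(0/0)=0$. Give each held-out sequence the score $\Lambda_i=\sum_{t=1}^n\ell(Y_{i,t})$.

Say that $i$ *beats* $j$ if $\Lambda_i>\Lambda_j$ in the run that holds out the blocks of $i$ and $j$. The test outputs the $T$ sequences with the most wins, breaking ties by index.

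**Theorem 1.** For every $\varepsilon\in(0,1)$ there are $F,L,K,n_0$, depending only on $\varepsilon,\kappa,\bar R$, with the following property. If (1) holds and $M,n\ge n_0$, then for every finite alphabet and every pair $(\pi,\mu)$,

$$
P_{\rm e}(\delta_{\rm GT};\pi,\mu)^{1/n}\le e^{-E(\bar\pi,\bar\mu)}+\varepsilon .
$$

*Proof:* See Appendix D. ∎

The proof rests on two lemmas. The first shows that Step 1 succeeds whenever $\bar\pi$ and $\bar\mu$ are separated.

**Lemma 1.** For $\varepsilon,\xi\in(0,1)$ there are $F_0,n_0$ and $\theta>0$, depending only on $\varepsilon,\xi,\kappa$, with the following property. If $\|\bar\pi-\bar\mu\|_1\ge\varepsilon$, $M\ge F\ge F_0$, and $M,n\ge n_0$, then each run of Step 1 gives $|\hat{\mathcal S}\triangle\mathcal S|\le\xi M$ with probability at least $1-e^{-\theta N}$.

*Proof:* See Appendix B. ∎

The second shows that Step 2 tolerates mislabeled and missing sequences. Call a pair $(u,v)$ of nonnegative integer vectors a *$\xi$-perturbation* if $\|u-U\|_1+\|v-V\|_1\le\xi N$. Any such pair defines cells and estimates as in Step 2. Let $\pi_{\mathcal C}$ and $\mu_{\mathcal C}$ be the vectors of true cell masses.

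**Lemma 2.** For $\eta\in(0,1)$ and $s_0\in(0,1/2]$ there are $L,N_0$ and $\xi,\theta>0$, depending only on $\eta,s_0,\kappa$, with the following property. If $N\ge N_0$, then with probability at least $1-e^{-\theta N}$ every $\xi$-perturbation satisfies:

- (a) $\|\hat\pi-\pi_{\mathcal C}\|_1+\|\hat\mu-\mu_{\mathcal C}\|_1\le\eta$;
- (b) $|A_s(\pi_{\mathcal C},\mu_{\mathcal C})-A_s(\bar\pi,\bar\mu)|\le\eta$ for all $s\in[s_0,1-s_0]$;
- (c) the light symbols with $\lambda_y>4L$ have total mass at most $\eta$ under both $\pi$ and $\mu$.

*Proof:* See Appendix C. ∎

Neither lemma says that $\pi$ or $\mu$ is estimated accurately. Only the cell masses are. The failure probabilities decay exponentially in $Mn$, so they do not affect the exponent once $M$ is large.

## IV. Converse

A universal test must cope with every relabeling of a given pair. This requirement alone forces the exponent of Theorem 1.

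**Theorem 2.** For every $\varepsilon\in(0,1)$ there is $n_0$, depending only on $\varepsilon,\kappa,\bar R$, with the following property. Let (1) hold and $M,n\ge n_0$. Let $(\pi,\mu)$ be any pair on a finite alphabet, and let $\delta$ be any test, possibly randomized and designed for this pair. Then

$$
\max_\sigma P_{\rm e}(\delta;\pi^\sigma,\mu^\sigma)^{1/n}\ge e^{-E(\bar\pi,\bar\mu)}-\varepsilon .
$$

If in addition $R\ge C(\bar\pi,\bar\mu)+\varepsilon$, then $\max_\sigma P_{\rm e}(\delta;\pi^\sigma,\mu^\sigma)\ge1-\varepsilon$.

*Proof:* See Appendix E. ∎

Now let $n\to\infty$ and $M\to\infty$ subject to (1), with the alphabet and the distributions depending on $n$. Letting $\varepsilon$ decrease slowly in Theorem 1 gives one sequence of tests, again denoted by $\delta_{\rm GT}$, that depends on neither the alphabet nor the distributions. These tests are invariant under relabeling, so Theorem 2 applies to them directly. Hence

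$$
\sup_{\mathcal Y,\pi,\mu}\Big|P_{\rm e}(\delta_{\rm GT};\pi,\mu)^{1/n}-e^{-E(\bar\pi,\bar\mu)}\Big|\to0. \tag{6}
$$

**Corollary 1.** In this asymptotic setting, the following statements hold.

1. If $R\le C(\bar\pi,\bar\mu)-\varepsilon$ for a fixed $\varepsilon>0$, then the error probability of $\delta_{\rm GT}$ tends to zero exponentially. If $R\ge C(\bar\pi,\bar\mu)+\varepsilon$, then the error probability of every test, maximized over relabelings, tends to one.
2. If $\log M=o(n)$ and $B(\bar\pi,\bar\mu)$ is bounded, then
$$-\tfrac1n\log P_{\rm e}(\delta_{\rm GT};\pi,\mu)=2B(\bar\pi,\bar\mu)+o(1),$$
and no test has a larger exponent for all relabelings.
3. Let $\log M=o(n)$. A universal test attains the exponent $2B(\pi,\mu)-o(1)$ for every sequence of pairs with bounded $B(\pi,\mu)$ if and only if $|\mathcal Y|=o(Mn)$.

*Proof:* Part 1 follows from (6), the bound $E\ge C-R$, and Theorem 2. Part 2 follows from $2B-2R\le E\le2B$, which is shown after (10) in Appendix A.

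For Part 3, apply (14) in Appendix A to the set of all count pairs, with $s=s_0=1/2$. The quantity $d$ defined there is then at most $\sum_y(\sqrt{a_y}+\sqrt{b_y})\le\sqrt{2|\mathcal Y|N}$. Thus

$$
\big|e^{-B(\bar\pi,\bar\mu)}-e^{-B(\pi,\mu)}\big|\le8\Big(\frac{2|\mathcal Y|}{\kappa^2N}\Big)^{1/4},
$$

which proves sufficiency. If $|\mathcal Y|\ne o(N)$, then the pair in Section V-A, placed on $2\lfloor|\mathcal Y|/2\rfloor$ symbols, has a loss that is bounded away from zero along a subsequence. ∎

## V. Examples

### A. Outliers supported on half of the alphabet

Let $|\mathcal Y|$ be even, let $\pi$ be uniform, and let $\mu$ be uniform on half of the symbols. Then $2B(\pi,\mu)=\log2$. Put $a=2Tn/|\mathcal Y|$ and $z=e^{-a}$.

The second output of the count channel is independent of $y$. The first is Poisson with mean $a$ under $\mu$. Under $\pi$, it is an equal mixture of this distribution and a point mass at zero. Therefore

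$$
2B(\bar\pi,\bar\mu)=\log2-2\log\big(1-z+\sqrt{z+z^2}\big).
$$

This decreases strictly from $\log 2$ to $0$ as $z$ increases from $0$ to $1$.

| $a$ | 0.5 | 1 | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|---|---|
| $2B(\bar\pi,\bar\mu)$ | 0.048 | 0.106 | 0.236 | 0.470 | 0.658 | 0.693 |

Here the number of typical samples does not enter the formula. It is the outlier samples that reveal which symbols matter.

### B. Disjoint supports

Let $\pi$ and $\mu$ be uniform on complementary halves of $\mathcal Y$. A test that knows them never errs. Put $a=2Tn/|\mathcal Y|$ and $b=2(M-T)n/|\mathcal Y|$. The supports of $\bar\pi$ and $\bar\mu$ meet only at $(0,0)$, so $B_s(\bar\pi,\bar\mu)=(1-s)b+sa$ and

$$
E(\bar\pi,\bar\mu)=[a-R]^++[b-R]^+ .
$$

For $R\to0$, this is $2Mn/|\mathcal Y|$. The formula reflects the event that one outlier and one typical sequence share no symbol with any other sequence.

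## VI. Computational Complexity

There are at most $F^2\le M^2$ runs. Each run sorts the $N$ samples, forms $G$ with $O(M^2n)$ operations, and makes one call to the algorithm of [19] on an $M\times M$ matrix. Steps 2 and 3 involve only symbols that occur in the data, because $\Phi_{0,0}$ does not appear in (5). With unit-cost comparison of symbols, the running time is therefore polynomial in $M$ and $n$ and independent of $|\mathcal Y|$. It exceeds the $O(M\log M)$ cost of the tests in [6], but it avoids the search over all $\binom MT$ subsets in [1].

The threshold $n_0$ produced by the proofs is large, and we have not tried to optimize it. The theorems do not cover bounded $M$, a vanishing fraction of outliers, or outliers with different distributions.

## Appendix A: Preliminaries

Let $s_0\in(0,1/2]$ and $\mathcal I=[s_0,1-s_0]$. A *subprobability vector* is a nonnegative vector of mass at most one.

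*1) Continuity of $A_s$.* By Hölder's inequality, merging coordinates cannot decrease $A_s$. Suppose that $p,q,p',q'$ have mass at most $2$ and that $\|p-p'\|_1,\|q-q'\|_1\le t\le1$. Then $|x^s-x'^s|\le|x-x'|^s$ and Hölder's inequality give

$$
|A_s(p,q)-A_s(p',q')|\le4t^{s_0},\qquad s\in\mathcal I. \tag{7}
$$

For subprobability vectors, $s\mapsto A_s$ is $(2/s_0)$-Lipschitz on $\mathcal I$. This follows by differentiating, since $x^{s_0}|\log x|\le1/s_0$ on $(0,1]$.

*2) The exponent.* The function $\varphi_s(x)=\min\{1,(e^Rx)^{1/\bar s}\}$ is nondecreasing and $2e^{\bar R}$-Lipschitz, and

$$
e^{-E(p,q)}=\inf_{0<s<1}\varphi_s\big(A_s(p,q)\big). \tag{8}
$$

For subprobability vectors and $s\le s_0$, Hölder's inequality gives

$$
A_{s_0}\le A_s^{(1-s_0)/(1-s)}, \tag{9}
$$

and symmetrically for $s\ge1-s_0$. Since $\frac1{1-s_0}-\frac1{1-s}\le2s_0$, it follows that

$$
\min_{s\in\mathcal I}\varphi_s\big(A_s(p,q)\big)\le e^{2\bar Rs_0}\,e^{-E(p,q)}. \tag{10}
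$$

With $s_0=1/2$, inequality (9) gives $B_s/\bar s\le2B$. Hence $2B-2R\le E\le2B$.

If $p$ and $q$ are strictly positive on a finite set, then

$$
E(p,q)=\min_Q\Big\{[D(Q\|p)-R]^++[D(Q\|q)-R]^+\Big\}, \tag{11}
$$

where $Q$ ranges over the distributions on that set and $D(Q\|p)=\sum Q\log(Q/p)$. To see this, write the two positive parts as maxima over multipliers $r_0,r_1\in[0,1]$, and exchange minimum and maximum by the minimax theorem. With $s=r_1/(r_0+r_1)$, the minimum over $Q$ is $(r_0+r_1)(B_s-R)$. For given $s$, the sum $r_0+r_1$ ranges over $[0,1/\bar s]$.

*3) Lipschitz functions of the counts.* Let $\tilde U_y,\tilde V_y$ be independent Poisson variables with means $a_y,b_y$. Let $f(u,v)$ be 1-Lipschitz with respect to the $\ell_1$ distance. We can generate $(U,V)$ and $(\tilde U,\tilde V)$ from the same two i.i.d. streams, stopped at fixed and at Poisson times respectively. This coupling gives

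$$
|\mathsf Ef(U,V)-\mathsf Ef(\tilde U,\tilde V)|\le2\sqrt N. \tag{12}
$$

McDiarmid's inequality [20] states that a function of $N$ independent variables, each of which can change it by at most $h$, deviates from its mean by more than $t$ with probability at most $2e^{-2t^2/(Nh^2)}$. Here $h=2$. Hence, for $N\ge4/\xi^2$, with probability at least $1-2e^{-\xi^2N/2}$, every $\xi$-perturbation satisfies

$$
|f(u,v)-\mathsf Ef(\tilde U,\tilde V)|\le3\xi N. \tag{13}
$$

*4) Accurate counts lose no information.* For a set $\mathcal K$ of count pairs, let

$$
d=\mathsf E\sum_y\big(|\tilde U_y-a_y|+|\tilde V_y-b_y|\big)\mathbf 1\{(\tilde U_y,\tilde V_y)\in\mathcal K\}.
$$

Then, for $s\in\mathcal I$,

$$
\Big|\sum_{\mathcal K}\bar\pi^{1-s}\bar\mu^s-\sum_y\pi(y)^{1-s}\mu(y)^sW(\mathcal K|y)\Big|\le8\Big(\frac d{\kappa N}\Big)^{s_0}. \tag{14}
$$

We may assume $d\le\kappa N$, since both sums lie in $[0,1]$. On $\mathcal Y\times\mathcal K$, consider the pair of vectors $\pi(y)W(k,l|y)$ and $\mu(y)W(k,l|y)$. The two sums in (14) are the values of $A_s$ for this pair after and before summing out $y$. Compare it with the pair

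$$
\frac{l}{(M-T)n}W(k,l|y),\qquad\frac k{Tn}W(k,l|y).
$$

Corresponding vectors are within $d/(\kappa N)$ in $\ell_1$, both before and after summing out $y$. For the second pair, summing out $y$ does not change $A_s$. Two applications of (7) prove (14).

## Appendix B: Proof of Lemma 1

Let $G^*$ be the matrix (4) computed with no sequence held out. Let $\xi_1>0$ be a small constant, chosen at the end, and let $F_0=\lceil1/\xi_1\rceil$.

*Concentration.* Fix $x,x'\in[-1,1]^M$. The contribution of a symbol to $x'^{\mathsf T}G^*x$ is $Z/m$. Here $m$ is its number of occurrences, and $Z$ is the sum of $x'_ix_j$ over ordered pairs of distinct occurrences, with $i$ and $j$ the sequences containing them. We have $|Z|\le m(m-1)$, and one more occurrence changes $Z$ by at most $2m$. Adding or deleting a sample therefore changes the bilinear form by at most $3$.

At most $4N/F$ samples are held out, so $\|G-G^*\|_\square\le12\xi_1N$. The maximum defining $\|\cdot\|_\square$ is attained at sign vectors. McDiarmid's inequality with $h=6$ and a union bound thus give $\|G^*-\mathsf EG^*\|_\square\le\xi_1N$, except with probability

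$$
2\cdot4^Me^{-\xi_1^2N/18}.
$$

For large $n$, this is at most $e^{-\theta N}$ with $\theta=\xi_1^2/36$.

*The expectation.* Samples from the same class (outlier or typical) are exchangeable. Hence there is a symmetric matrix $G^\circ$, whose entries depend only on the classes of $i$ and $j$, such that $\mathsf EG^*$ equals $G^\circ$ off the diagonal and $(1-1/n)G^\circ$ on it. The row sums of $G^*$ are at most $n$, so $G^\circ_{ii}\le n/(T-1)$. Consequently, $\|G^\circ-\mathsf EG^*\|_\square\le M/(T-1)\le2/\kappa$.

Put $w=\mathbf 1_{\mathcal S}-c\mathbf 1$. The range of $G^\circ$ is contained in the span of $\mathbf 1$ and $w$, so $\Pi G^\circ\Pi=\rho\,ww^{\mathsf T}$, where $\rho\|w\|_2^4=w^{\mathsf T}G^\circ w$. Since $\|\Pi X\Pi\|_\square\le4\|X\|_\square$ for any matrix $X$, we obtain for large $N$

$$
H=\rho\,ww^{\mathsf T}+\Xi,\qquad\|\Xi\|_\square\le56\xi_1N. \tag{15}
$$

*The signal.* Let $\mathcal Y_1=\{y:\lambda_y>\varepsilon/8\}$. For $y\notin\mathcal Y_1$, the distribution $W(\cdot|y)$ is within $\varepsilon/4$ in $\ell_1$ of the point mass at $(0,0)$. Since $\sum_y(\pi(y)-\mu(y))=0$, this implies

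$$
\varepsilon\le\|\bar\pi-\bar\mu\|_1\le2\sum_{y\in\mathcal Y_1}|\pi(y)-\mu(y)|+\varepsilon/2 .
$$

The sum on the right is therefore at least $\varepsilon/4$.

The quantity $w^{\mathsf T}G^*w$ is a 3-Lipschitz function of $(U,V)$. Evaluate it at the Poisson counts. Given $\tilde U_y+\tilde V_y$, each occurrence of $y$ is independently an outlier sample with probability $a_y/\lambda_y$. The expectation is thus

$$
\sum_{y:\lambda_y>0}\mathsf E[\tilde U_y+\tilde V_y-1]^+\Big(\frac{a_y}{\lambda_y}-c\Big)^2 .
$$

With $\nu=c\mu+(1-c)\pi$, we have $\lambda_y=N\nu(y)$ and

$$
\frac{a_y}{\lambda_y}-c=c(1-c)\frac{\mu(y)-\pi(y)}{\nu(y)}.
$$

Moreover, $\mathsf E[\tilde U_y+\tilde V_y-1]^+=\lambda_y-1+e^{-\lambda_y}\ge\lambda_y\min\{\lambda_y,1\}/3$. By the Cauchy–Schwarz inequality, the expectation is at least

$$
\frac{\varepsilon N}{24}\cdot\frac{\kappa^2}4\sum_{y\in\mathcal Y_1}\frac{(\mu(y)-\pi(y))^2}{\nu(y)}\ge\frac{\kappa^2\varepsilon^3N}{1536}.
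$$

By (12), for large $N$ we get $w^{\mathsf T}G^\circ w\ge\beta N$, where $\beta=\kappa^2\varepsilon^3/2000$.

*Rounding.* We have $\|w\|_1=2\|w\|_2^2=2Mc(1-c)$, so $\|\rho\,ww^{\mathsf T}\|_\square\ge4\beta N$. The vector $x$ of Step 1 satisfies $\|Hx\|_1\ge\rho_0\|H\|_\square$. Put $z=\rho(w^{\mathsf T}x)w$. By (15), if $\xi_1$ is small enough, then

$$
\|Hx-z\|_1\le56\xi_1N,\qquad\|z\|_1\ge2\rho_0\beta N .
$$

Since $|w_i|\ge c$, every coordinate of $z$ has magnitude at least $\rho_0\beta N/M$. The signs of $Hx$ and $z$ therefore differ in at most $56\xi_1M/(\rho_0\beta)$ coordinates.

Choose $\xi_1$ so that this number is less than $\min\{\xi,\kappa\}M$. The signs of $z$ split $[M]$ into $\mathcal S$ and its complement, and $T\le(\frac12-\kappa)M$. The smaller sign class of $Hx$ is thus the one close to $\mathcal S$. ∎

## Appendix C: Proof of Lemma 2

Let $\tau\in(0,1)$ be small, $L=\lceil\tau^{-2}\rceil$, and $\xi=\tau/(6L^3)$. Constants in $O(\cdot)$ depend only on $\kappa$ and $s_0$. We apply (13) to a number of functions that depends only on $\tau$. For large $N$, all the resulting bounds hold simultaneously with probability at least $1-e^{-\xi^2N/4}$. We repeatedly use that $\pi(y),\mu(y)\le\lambda_y/(\kappa N)$.

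*Large deviations of single counts.* Put $d_y=|u_y-a_y|+|v_y-b_y|$. The function

$$
f(u,v)=\sum_y[d_y-1/\tau]^+
$$

is 1-Lipschitz. At the Poisson counts, $\mathsf Ed_y^2\le2\lambda_y$. Since $[d_y-1/\tau]^+\le\tau d_y^2/4$, the Poisson expectation of $f$ is at most $\tau N/2$. By (13), every $\xi$-perturbation has $f(u,v)\le\tau N$.

There are at most $2N/L$ heavy symbols. A light symbol with $\lambda_y>4L$ satisfies $d_y-1/\tau\ge\lambda_y-2L\ge\lambda_y/2$. Therefore

$$
\sum_{y\text{ heavy}}d_y\le3\tau N,\qquad\sum_{y\text{ light},\ \lambda_y>4L}\lambda_y\le2\tau N. \tag{16}
$$

The same argument shows that both bounds hold in expectation for the Poisson counts.

*Good–Turing estimates.* The function $\Phi_{k+1,l}$ is 1-Lipschitz. The identity $(k+1)W(k+1,l|y)=a_yW(k,l|y)$ shows that the Poisson expectation of $(k+1)\Phi_{k+1,l}$ is $Tn\,\bar\mu(k,l)$. There are at most $L^2$ light cells, so (13) gives

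$$
\sum_{k+l<L}|\hat\mu(\mathcal C_{k,l})-\bar\mu(k,l)|=O(L^3\xi)=O(\tau). \tag{17}
$$

The same bound holds for $\hat\pi$ and $\bar\pi$.

*True masses of the light cells.* Let $\omega$ be $\pi$, $\mu$, or $\pi^{1-s}\mu^s$, where $s$ ranges over a grid of spacing at most $\tau$ in $\mathcal I$. The function

$$
\sum_{y:\lambda_y\le4L}\omega(y)\mathbf 1\{(u_y,v_y)=(k,l)\}
$$

is Lipschitz with constant $4L/(\kappa N)$. Apply (13) to it. Bound the symbols with $\lambda_y>4L$ by the second inequality in (16) and by its version in expectation. This yields

$$
\sum_{k+l<L}\Big|\omega(\mathcal C_{k,l})-\sum_y\omega(y)W(k,l|y)\Big|=O(\tau). \tag{18}
$$

*Conclusion.* Part (c) follows from (16), with the bound $O(\tau)$. Part (a), with the same bound, follows from (17) and (18) on the light cells and from (16) on the heavy symbols.

For (b), let $s$ be a grid point and $\mathcal K=\{(k,l):k+l\ge L\}$. By (18) for $\omega=\pi,\mu$ and by (7), the light cells contribute

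$$
\sum_{k+l<L}\bar\pi(k,l)^{1-s}\bar\mu(k,l)^s+O(\tau^{s_0})
$$

to $A_s(\pi_{\mathcal C},\mu_{\mathcal C})$. By (18) for $\omega=\pi^{1-s}\mu^s$ and complementation, the heavy symbols contribute $\sum_y\omega(y)W(\mathcal K|y)+O(\tau)$. By (14) with $d\le3\tau N$, this equals $\sum_{\mathcal K}\bar\pi^{1-s}\bar\mu^s+O(\tau^{s_0})$.

Lipschitz continuity in $s$ extends the bound from the grid to all of $\mathcal I$. It remains to choose $\tau$ small enough. ∎

## Appendix D: Proof of Theorem 1

We may assume that $e^{-E(\bar\pi,\bar\mu)}<1-\varepsilon$, since otherwise there is nothing to prove. By (8), some $s$ then has $A_s(\bar\pi,\bar\mu)<1-\varepsilon/2$. Since $A_s(\bar\pi,\bar\mu)\ge1-\frac12\|\bar\pi-\bar\mu\|_1$, we obtain $\|\bar\pi-\bar\mu\|_1\ge\varepsilon$.

*Parameters.* Choose $s_0$ with $e^{2\bar Rs_0}\le1+\varepsilon/8$, and put $\zeta=\varepsilon e^{-\bar R}/16$. Choose first $K$ and then $\eta$ so that

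$$
2e^{-s_0K}+\eta e^K+4\eta^{s_0}+\eta\le\zeta .
$$

Take $L$ and $\xi$ from Lemma 2. Take $F\ge8/\xi$ large enough for Lemma 1 to apply with accuracy $\xi/4$.

*Quality of the scores.* Fix one run. Holding out sequences changes the counts by at most $4N/F\le\xi N/2$. By Lemma 1, mislabeling changes them by at most $\xi N/2$. Thus $(u,v)$ is a $\xi$-perturbation and satisfies (a) and (b) of Lemma 2, except with probability $2e^{-\theta N}$. Here $\theta$ is the smaller of the constants in the two lemmas.

Whether (a) and (b) hold for $(u,v)$ depends only on the sequences that are not held out. Condition on these sequences, and assume that (a) and (b) hold. The held-out sequences are then still independent with their original distributions.

Let $s\in\mathcal I$ attain the minimum in (10) for $(\bar\pi,\bar\mu)$. On every cell,

$$
\hat\pi e^{s\ell}\le\hat\pi^{1-s}\hat\mu^s+\hat\pi e^{-sK},\qquad\hat\mu e^{-(1-s)\ell}\le\hat\pi^{1-s}\hat\mu^s+\hat\mu e^{-(1-s)K}.
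$$

Summing over the cells and using (a), (7), and (b), we find that both

$$
\sum_y\pi(y)e^{s\ell(y)}\quad\text{and}\quad\sum_y\mu(y)e^{-(1-s)\ell(y)}
$$

are at most $A\triangleq A_s(\bar\pi,\bar\mu)+\zeta$.

*Comparisons.* Let $X$ be the maximum of $e^{\Lambda_j}$ over the held-out typical sequences. Let $X'$ be the maximum of $e^{-\Lambda_i}$ over the held-out outliers. Empty maxima are zero. The two variables are independent, and

$$
\mathsf EX^s\le MA^n,\qquad\mathsf EX'^{\,1-s}\le MA^n.
$$

If some held-out outlier fails to outscore some held-out typical sequence, then $XX'\ge1$. Put $t=\min\{s,1-s\}$, so that $t/s+t/(1-s)=1/\bar s$. As in Gallager's bound [21], Markov's and Jensen's inequalities give

$$
P(XX'\ge1)\le\mathsf EX^t\,\mathsf EX'^{\,t}\le(MA^n)^{1/\bar s}.
$$

This probability is therefore at most $\varphi_s(A)^n$. By (10) and the choice of $s_0$ and $\zeta$, we have $\varphi_s(A)\le e^{-E(\bar\pi,\bar\mu)}+\varepsilon/4$.

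If no run has such a failure, then every outlier has at least $M-T$ wins and every typical sequence has at most $M-T-1$. The output is then $\mathcal S$. Hence

$$
P_{\rm e}(\delta_{\rm GT};\pi,\mu)\le F^2\Big[\big(e^{-E(\bar\pi,\bar\mu)}+\varepsilon/4\big)^n+2e^{-\theta Mn}\Big].
$$

Taking $n$-th roots proves the theorem for large $M$ and $n$. ∎

## Appendix E: Proof of Theorem 2

We show that an outlier and a typical sequence can be exchanged almost without changing the likelihood, once the likelihood is averaged over relabelings. All asymptotic terms below are uniform in $\mathcal Y,\pi,\mu$.

*Parameters.* Choose $s_0$ with $e^{2\bar Rs_0}\le1+\varepsilon/8$, and $\eta$ with $16e^{\bar R}\eta^{s_0}\le\varepsilon/8$. Take $L$ and $\xi$ from Lemma 2. Put $\gamma=\varepsilon/8$, choose $K>0$ with $2e^{-s_0K}\le\eta$, and let $J=\lceil L^2+2K/\gamma+3\rceil$. Finally, let $M'=\lfloor\xi'M\rfloor$, where

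$$
\xi'=\min\Big\{\frac\xi2,\ \kappa,\ \frac{\gamma\eta\kappa}{8LJ}\Big\}.
$$

*1) Reduction to a symmetric problem.* Fix a set $I$ of $2M'$ indices, and fix $T-M'$ outliers outside $I$. Choose the remaining $M'$ outliers uniformly at random in $I$. Let $(u,v)$ be the outlier and typical counts of the sequences outside $I$. These counts are independent of $(\mathcal S,\mathbf Y_I)$ and form a $\xi$-perturbation. With probability at least $1-e^{-\theta N}$, they satisfy (b) and (c) of Lemma 2.

Let $\Gamma$ be the group of permutations of $\mathcal Y$ that preserve every light cell of $(u,v)$ and fix every heavy symbol. Given $(u,v)$, draw $\sigma_1$ uniformly from $\Gamma$. Independently, draw $\sigma_0$ uniformly from all permutations of $\mathcal Y$. Apply $\sigma_0\sigma_1$ to all samples and run $\delta$. The permutation $\sigma_0\sigma_1$ is uniform and independent of the data. The error probability in this experiment is therefore at most $\max_\sigma P_{\rm e}(\delta;\pi^\sigma,\mu^\sigma)$.

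Reveal $\sigma_0$ and $(u,v)$ to the test. Given $(u,v)$, the samples outside $I$ are uniformly distributed over all arrangements with these counts, and this distribution is $\Gamma$-invariant. Their image under $\sigma_1$ is thus independent of $(\sigma_1,\mathcal S,\mathbf Y_I)$. The test is therefore a randomized function of $\mathbf Z=\sigma_1\mathbf Y_I$, whose likelihood is

$$
\mathcal L_{\mathcal S}(\mathbf z)=\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}P_{\mathcal S}(\mathbf Y_I=\sigma\mathbf z).
$$

Note that $\mathcal L_{\mathcal S}(\mathbf Z)=\mathcal L_{\mathcal S}(\mathbf Y_I)$. From now on, fix $(u,v)$ satisfying (b) and (c).

*2) Finitely many groups of symbols.* For each light cell, form a *light group* from its symbols with $\lambda_y\le4L$. For each integer $h$ with $|h|\le K/\gamma+1$, form a *heavy group* from the heavy symbols with

$$
h\gamma\le\log\frac{\mu(y)}{\pi(y)}<(h+1)\gamma .
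$$

There are at most $J$ groups. Retain those whose mass is at least $\eta/J$ under both $\pi$ and $\mu$. Let $p$ and $q$ be the vectors of $\pi$-masses and $\mu$-masses of the retained groups.

For $s\in\mathcal I$, compare $A_s(p,q)$ with $A_s(\pi_{\mathcal C},\mu_{\mathcal C})$:

- Removing the light symbols with $\lambda_y>4L$ costs at most $4\eta^{s_0}$, by (c) and (7).
- Removing the heavy symbols that lie in no group costs at most $2e^{-s_0K}\le\eta$.
- Merging heavy symbols into groups costs nothing.
- Discarding groups of small mass costs at most $2\eta^{s_0}$, by Hölder's inequality.

Together with (b), this gives

$$
A_s(p,q)\ge A_s(\bar\pi,\bar\mu)-8\eta^{s_0},\qquad s\in\mathcal I. \tag{19}
$$

By (8), by (10) for $(p,q)$, and by the Lipschitz property of $\varphi_s$,

$$
e^{-E(p,q)}\ge e^{-E(\bar\pi,\bar\mu)}-\varepsilon/4. \tag{20}
$$

If no group is retained, then the left-hand side is zero and the first claim is trivial. We may thus assume that some group is retained.

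*3) Exchanging two sequences.* Call a sequence in $I$ *private* if each of its light symbols occurs exactly once in the whole array $\mathbf Y_I$. Suppose that an outlier $i$ and a typical sequence $j$ in $I$ are both private, use only retained groups, and have equally many samples in each group. Let $\mathcal S'$ be obtained from $\mathcal S$ by replacing $i$ with $j$. We claim that

$$
\mathcal L_{\mathcal S'}(\mathbf Y_I)\ge e^{-\gamma n}\mathcal L_{\mathcal S}(\mathbf Y_I). \tag{21}
$$

Let $\psi\in\Gamma$ exchange the light symbols of $\mathbf Y_i$ with those of $\mathbf Y_j$, group by group, and fix all other symbols. Privacy ensures that $\psi$ is well defined and leaves the other sequences in $I$ unchanged.

For $\sigma\in\Gamma$, compare the probability of $\sigma\psi\mathbf Y_I$ under $\mathcal S'$ with that of $\sigma\mathbf Y_I$ under $\mathcal S$. The light samples contribute identical factors. The heavy samples of $i$ and $j$ can be matched within groups, and each matched pair changes the probability by a factor of at least $e^{-\gamma}$. Averaging over $\sigma$ proves (21).

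*4) Probability of such a pair.* Let $Q$ attain the minimum in (11), and let $Q_n$ be an $n$-type with $\|Q_n-Q\|_\infty\le1/n$. There are at most $J$ groups and all entries of $p,q$ are at least $\eta/J$. Replacing $Q$ by $Q_n$ therefore changes both divergences by $o(1)$.

By the method of types, a typical sequence has group type $Q_n$ with probability at least $(n+1)^{-J}e^{-nD(Q_n\|p)}$. The same holds for an outlier, with $q$ in place of $p$. We have $1-(1-x)^{M'}\ge\frac12\min\{1,M'x\}$, and $M'\ge\xi'M/2$ for large $M$. Hence $I$ contains both an outlier and a typical sequence of type $Q_n$ with probability at least $e^{-n(E(p,q)+o(1))}$.

Condition on the group membership of every sample in $I$, and let $i,j$ be the first such pair. Reveal all other sequences in $I$, and then reveal the samples of $i$ and $j$ one at a time. At most $2M'n$ symbols have appeared at any point. A symbol in a light group has mass at most $4L/(\kappa N)$. Each light sample therefore repeats an earlier symbol with conditional probability at most

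$$
\frac{2M'n\cdot4L/(\kappa N)}{\eta/J}\le\gamma. \tag{22}
$$

Thus $i$ and $j$ are both private with probability at least $(1-\gamma)^{2n}$.

*5) The error probability.* Let $\mathcal E$ be the event that some admissible $\mathcal S'\ne\mathcal S$ satisfies (21). Fix an observation and a decision $\hat{\mathcal S}$. The posterior mass of the sets for which $\mathcal E$ occurs is at most $1+e^{\gamma n}$ times the posterior error probability. Indeed, all these sets other than $\hat{\mathcal S}$ count toward the error. If $\hat{\mathcal S}$ is among them, then its mass is at most $e^{\gamma n}$ times that of another set.

The conditional error probability given $(u,v)$ is therefore at least

$$
\tfrac12e^{-\gamma n}P(\mathcal E)\ge e^{-o(n)}\Big[e^{-\gamma}(1-\gamma)^2e^{-E(p,q)}\Big]^n .
$$

We have $e^{-\gamma}(1-\gamma)^2\ge1-3\varepsilon/8$. Using (20) and averaging over $(u,v)$ proves the first claim.

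*6) Rates above the Chernoff information.* Suppose that $R\ge C(\bar\pi,\bar\mu)+\varepsilon$. Then $M\ge e^{\varepsilon n}$, and we repeat the construction with $M'=\lfloor M/n^2\rfloor$.

By (19), we have $B_s(p,q)\le R-3\varepsilon/4$ on $\mathcal I$. By (9), it follows that $B_s(p,q)\le R-\varepsilon/2$ for all $s\in(0,1)$. Identity (11), applied at rate $R-\varepsilon/2$, then provides a distribution $Q$ with

$$
D(Q\|p)\le R-\varepsilon/2,\qquad D(Q\|q)\le R-\varepsilon/2 .
$$

In each class, the number of sequences in $I$ with group type $Q_n$ is binomial with mean at least $e^{n(\varepsilon/2-o(1))}$. With probability tending to one, both numbers exceed $e^{n\varepsilon/4}$.

The left-hand side of (22) is now $O(n^{-2})$. Given all group memberships, each of these sequences therefore fails to be private with probability $O(1/n)$. By Markov's inequality, at least half of them in each class are private, with probability tending to one.

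In that case at least $\frac12e^{n\varepsilon/4}$ sets $\mathcal S'$ satisfy (21), so the posterior probability of the true set is at most $2e^{-n\varepsilon/8}$. The probability that a test is correct while this bound holds is itself at most $2e^{-n\varepsilon/8}$. The success probability of every test thus tends to zero, which proves the second claim. ∎
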